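\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1.\ }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\openone}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Short Proof of the Qubit-Ebit Rate Region \protect\\
       for Mixed State Quantum Data Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}


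\begin{abstract}
Baghali Khanian and Winter determined the rates of qubits and ebits at which
many independent copies of a finite-dimensional source $\rho^{AR}$ can be
compressed, in terms of its Koashi-Imoto decomposition. We give a short proof
of their theorem. Both converse inequalities come from one mutual information,
evaluated when the code is run with a different reference system. The converse
uses only standard entropy inequalities, one convergent subsequence, and the
single-copy structure theorem that defines the decomposition. Adding a random
test to the argument gives a new proof of Kuroiwa's exponential strong
converse, without an explicit exponent.
\end{abstract}

\maketitle

\section{How much of a source does a code see?}

A compression code acts on a system $A$, but it is judged by how well it
reproduces the joint state $\rho^{AR}$ of $A$ and a reference $R$. Since the
code never touches the reference, it cannot tell apart two sources with the
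same marginal on $A$. In a converse proof we may therefore attach whichever
reference best displays the information that passes through the code.

For pure state sources the optimal rate is the entropy of $A$
\cite{Schumacher,JS,BFJS}. For ensembles of mixed states, Koashi and Imoto
split $A$ into a classical part $C$, a redundant part $N$ and a quantum part
$Q$ \cite{KI2002}. They showed that the optimal rate is $S(CQ)$ \cite{KI2001},
of which $S(C)$ can be sent as bits \cite{KIhybrid}. Baghali Khanian and Winter
\cite{KW} allowed an arbitrary state $\rho^{AR}$ and shared entanglement, and
found all achievable pairs of qubit and ebit rates. Their converse tracks the
environments of the encoder and the decoder through two functions $J_\epsilon$
and $Z_\epsilon$, each a maximum over isometries. Each function has to be shown
monotone, concave, continuous and subadditive, and then evaluated at
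$\epsilon=0$. More recently, Kuroiwa \cite{Kuroiwa} proved that the fidelity
decays exponentially outside the rate region, by comparing it with an overlap
defined from a perturbation of the source.

Here we prove the theorem of \cite{KW} with a converse that consists of three
estimates on a single mutual information. It needs no auxiliary optimization
problem, no environment of the code and no Fannes-type inequality. Nor do we
first have to remove $N$ or to reduce the source to an ensemble.

The argument builds on three earlier ideas. The closest is the proof of Koashi
and Imoto \cite{KI2001}, who run the code on another source with the same
marginal and apply compactness to the channel induced on one letter. Their
substitute source is an ensemble of orthogonal eigenvectors. It gives the
unassisted rate, but only half of $S(CQ)$ when entanglement is free. Secondly,
bounding the mutual information with a reference letter by letter is the usual
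converse in entanglement-assisted rate-distortion theory \cite{DHW,KWrd,KKL},
where the outcome is a minimization over channels. Thirdly, our substitute
source $\Omega$ is essentially the one in the closing discussion of \cite{KW}.
It is remarked there that a quick converse would follow if every good code for
$\rho$ were good for $\Omega$. That implication is false for the block fidelity
(see Sec.~\ref{sec:discussion}). What we add is that it is only needed one
letter at a time, and that for $\Omega$ the same mutual information gives both
faces of the rate region, with nothing left to optimize.

Sec.~\ref{sec:task} defines the task. Sec.~\ref{sec:region} states the
decomposition and the main theorem and gives the code, and
Sec.~\ref{sec:converse} completes the proof with the converse.
Sec.~\ref{sec:strong}, which is not needed for the main theorem, extends the
argument to the strong converse. We close with a discussion in
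Sec.~\ref{sec:discussion}.

\medskip
\textbf{Notation.}
All systems are finite-dimensional, $|A|$ is the dimension of $A$, and
logarithms are binary. A channel is a completely positive trace preserving map,
and identity maps on other systems are not written. As in \cite{KW}, the letter
$Q$ names both a system and a rate. The fidelity
$F(\rho,\xi)=\Tr\sqrt{\sqrt{\rho}\,\xi\sqrt{\rho}}$ does not decrease under
channels. We write $S$ for the von Neumann entropy, $S(X|Y)=S(XY)-S(Y)$ and
$I(X:Y)=S(X)-S(X|Y)$. We use that $|S(X|Y)|\leq\log|X|$, that $S(X|Y)\geq 0$
for classical $Y$, and two consequences of strong subadditivity \cite{LR}:
data processing for the mutual information, and
\begin{equation}
  \label{eq:ssa}
  S(X_1\ldots X_n|Y_1\ldots Y_n)\leq\sum_{i=1}^n S(X_i|Y_i).
\end{equation}

\section{The compression task}
\label{sec:task}

Alice holds the part $A^n$ of $(\rho^{AR})^{\otimes n}$, and shares with Bob a
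maximally entangled state on $A_0B_0$, where $|A_0|=|B_0|=K$. A code consists
of an encoding channel $\cC:A^nA_0\to M$, whose output is sent to Bob, and a
decoding channel $\cD:MB_0\to\hat A^n$, where $\hat A$ is a copy of $A$.
Together with the shared state these define a channel $\cN:A^n\to\hat A^n$.
The fidelity of the code is
\[
  F_n=F\bigl((\rho^{AR})^{\otimes n},\xi\bigr),
  \qquad
  \xi^{\hat A^nR^n}=\cN\bigl((\rho^{AR})^{\otimes n}\bigr).
\]
A pair $(E,Q)$ of non-negative numbers is \emph{achievable} if there are codes,
one for each $n$, with $F_n\to1$, $\frac1n\log K\to E$ and
$\frac1n\log|M|\to Q$. Unused qubits and ebits can always be added, so
increasing either rate keeps a pair achievable.

\section{The qubit-ebit rate region}
\label{sec:region}

The rates are defined through the following structure theorem, which is also
the starting point of \cite{KW}. It concerns one copy of the source and
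channels that preserve it exactly. It is the theorem of Koashi and Imoto,
applied to the family of states of $A$ that can be prepared by measuring $R$.

\begin{theorem}[\cite{KI2002,HJPW}]
\label{thm:KI}
For every state $\rho^{AR}$ there is an orthogonal decomposition
$\operatorname{supp}\rho^A=\bigoplus_j N_j\otimes Q_j$ with these properties.
\begin{enumerate}
\item There are probabilities $p_j>0$ and states $\omega_j$, $\rho_j$ such that
  $\rho^{AR}=\bigoplus_j p_j\,\omega_j^{N_j}\otimes\rho_j^{Q_jR}$.
\item If $\Lambda$ is a channel on $A$ with $\Lambda(\rho^{AR})=\rho^{AR}$,
  then on the operators on $N_j\otimes Q_j$ it acts as
  $\Gamma_j\otimes\operatorname{id}_{Q_j}$, where $\Gamma_j$ is a channel on
  $N_j$ with $\Gamma_j(\omega_j)=\omega_j$.
\end{enumerate}
\end{theorem}

Writing $j$ into a register $C$ and embedding the spaces $N_j$ and $Q_j$ in
common spaces $N$ and $Q$ turns $\rho^{AR}$ into its Koashi-Imoto form
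$\omega^{CNQR}=\sum_jp_j\proj{j}^C\otimes\omega_j^N\otimes\rho_j^{QR}$.
We abbreviate
\[
  c=S(C)_\omega=-\sum_jp_j\log p_j,
  \qquad
  q=S(Q|C)_\omega=\sum_jp_jS(\rho_j^{Q}).
\]

\begin{theorem}[Baghali Khanian and Winter \cite{KW}]
\label{thm:main}
For any finite-dimensional source $\rho^{AR}$, a pair $(E,Q)$ of non-negative
rates is achievable if and only if
\begin{align}
  Q   &\geq S(CQ)_\omega-\tfrac12S(C)_\omega=q+\tfrac12c, \label{eq:face1}\\
  Q+E &\geq S(CQ)_\omega=q+c. \label{eq:face2}
\end{align}
\end{theorem}

The code is that of \cite{KW}, Schumacher compression combined with dense
coding. We write it so that it covers the whole region at once.

\begin{proofof}{Theorem~\ref{thm:main} (achievability)}
Let $\delta=n^{-1/4}$, and let a subscript $j^n$ denote the product over the
letters of $j^n$. Let $\cJ$ be the set of $j^n$ with
$p_{j^n}\geq2^{-n(c+\delta)}$, and let $\Pi_{j^n}$ project onto the eigenspaces
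of $\rho_{j^n}^{Q^n}$ with eigenvalue at least $2^{-n(q+\delta)}$. Then
$|\cJ|\leq2^{n(c+\delta)}$ and $\Tr\Pi_{j^n}\leq2^{n(q+\delta)}$. If
$\lambda_{\ell|j}$ are the eigenvalues of $\rho_j^Q$ and $(j,\ell)$ is drawn
with probability $p_j\lambda_{\ell|j}$, then $-\log p_j$ and
$-\log\lambda_{\ell|j}$ have means $c$ and $q$. So by Chebyshev's inequality,
\[
  t_n:=\sum_{j^n\in\cJ}p_{j^n}\Tr\rho_{j^n}\Pi_{j^n}\longrightarrow1 .
\]

Alice measures $j^n$, discards $N^n$ and measures $\{\Pi_{j^n},\1-\Pi_{j^n}\}$.
If $j^n\in\cJ$ and the outcome is $\Pi_{j^n}$, she sends $j^n$ as
$\lceil n(c+\delta)\rceil$ bits and the projected system as
$\lceil n(q+\delta)\rceil$ qubits. Otherwise she sends a fixed message. Bob
maps the qubits back into the range of $\Pi_{j^n}$ and prepares
$\omega_{j^n}$. The output satisfies
\[
  \xi\geq\bigoplus_{j^n\in\cJ}p_{j^n}\,\omega_{j^n}\otimes
         \Pi_{j^n}\rho_{j^n}^{Q^nR^n}\Pi_{j^n}.
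\]
The fidelity is monotone in the operator order and additive over direct sums,
and $F(\zeta,\Pi\zeta\Pi)=\Tr\zeta\Pi$ for any state $\zeta$ and projector
$\Pi$. Hence $F_n\geq t_n\to1$.

Finally put $s=\min\{E,c/2\}$. Alice sends $2\lfloor ns\rfloor$ of the bits by
dense coding \cite{BW}, at one qubit and one ebit per two bits, and the others
at one qubit each. The ebit rate tends to $s\leq E$. The qubit rate tends to
$q+c-s=\max\{q+c-E,\,q+c/2\}$, which is at most $Q$ by Eqs.~(\ref{eq:face1})
and (\ref{eq:face2}).
\end{proofof}

\section{Converse}
\label{sec:converse}

We replace $R$ by a reference $X=Q'C'$ that purifies the quantum part, holds a
copy of the classical part, and ignores the redundant part. With
$\psi_j^{Q_jQ'}$ a purification of $\rho_j^{Q_j}$, let
\[
  \Omega^{AX}=\sum_jp_j\,\omega_j^{N_j}\otimes\psi_j^{Q_jQ'}\otimes\proj{j}^{C'}.
\]
Then $\Omega^A=\rho^A$, $S(X)_\Omega=c+q$ and $S(X|A)_\Omega=-q$, so that
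$I(X:A)_\Omega=c+2q$. Point~2 of Theorem~\ref{thm:KI}, applied to each term of
the sum, shows that for every channel $\Lambda$ on $A$,
\begin{equation}
  \label{eq:fix}
  \Lambda(\rho^{AR})=\rho^{AR}
  \quad\Longrightarrow\quad
  \Lambda(\Omega^{AX})=\Omega^{AX}.
\end{equation}

\begin{proofof}{Theorem~\ref{thm:main} (converse)}
Take codes that achieve $(E,Q)$ for $\rho^{AR}$, and run them on
$\Omega^{\otimes n}$. Let $\sigma^{MB_0X^n}$ be the state after the encoding,
and let $I_n=I(X^n:MB_0)_\sigma$. We have two upper bounds:
\begin{align}
  I_n&=S(M|B_0)-S(M|B_0X^n)\leq2\log|M|, \label{eq:up1}\\
  I_n&=S(MB_0)+S(X^n)-S(MB_0X^n)\leq\log|M|+\log K+nq. \label{eq:up2}
\end{align}
The equality in Eq.~(\ref{eq:up1}) holds because $B_0$ is independent of $X^n$.
Eq.~(\ref{eq:up2}) uses $S(X^n)=n(c+q)$, and $S(MB_0X^n)\geq S({C'}^n)=nc$,
which holds because ${C'}^n$ is classical.

For a lower bound, consider the channel that the code induces on the $i$-th
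letter,
\[
  \Lambda_i(\,\cdot\,)=\Tr_{\neq i}\,
  \cN\bigl((\rho^A)^{\otimes(i-1)}\otimes(\,\cdot\,)\otimes(\rho^A)^{\otimes(n-i)}\bigr).
\]
On the true source, the output on $\hat A_iR_i$ is $\Lambda_i(\rho^{AR})$, so
$F\bigl(\rho^{AR},\Lambda_i(\rho^{AR})\bigr)\geq F_n$. On $\Omega^{\otimes n}$,
the output on $\hat A_iX_i$ is $\Lambda_i(\Omega)$, with the same channel,
since $\Omega^A=\rho^A$. Data processing, followed by Eq.~(\ref{eq:ssa}) and
the independence of the $X_i$, gives
\begin{equation}
  \label{eq:low}
  I_n\geq I(X^n:\hat A^n)_{\cD(\sigma)}
     \geq\sum_{i=1}^nI(X:A)_{\Lambda_i(\Omega)}
     \geq n\,I(X:A)_{\Lambda^{(n)}(\Omega)},
\end{equation}
where $\Lambda^{(n)}$ is a channel $\Lambda_i$ whose term in the sum is
smallest.

The channels on $A$ form a compact set, so a subsequence of the $\Lambda^{(n)}$
converges to a channel $\Lambda$. As $F_n\to1$, this channel fixes $\rho^{AR}$,
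and by Eq.~(\ref{eq:fix}) it fixes $\Omega$. Divide
Eqs.~(\ref{eq:up1})--(\ref{eq:low}) by $n$ and take the limit along the
subsequence. The mutual information is continuous on the fixed system $AX$, so
\[
  \min\{2Q,\;Q+E+q\}\geq I(X:A)_\Omega=c+2q .
\]
These are the inequalities (\ref{eq:face1}) and (\ref{eq:face2}).
\end{proofof}

\begin{remark}
Of the fidelity criterion we used only that
$\min_iF\bigl(\rho^{AR},\xi^{\hat A_iR_i}\bigr)\to1$. So, like the converse of
\cite{KW}, this one holds when the error is measured per letter. The shared
state may also be any state independent of the source, with $K=|B_0|$, and
Eq.~(\ref{eq:face1}) needs no bound on $K$.
\end{remark}

\section{Strong converse}
\label{sec:strong}

The proof of Theorem~\ref{thm:main} is complete. We now show that the same
substitution also gives the following stronger result.

\begin{theorem}[Kuroiwa \cite{Kuroiwa}]
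\label{thm:strong}
Let $\rho^{AR}$ be a finite-dimensional source, and let $E,Q\geq0$ violate
Eq.~(\ref{eq:face1}) or Eq.~(\ref{eq:face2}). Then there is an $\alpha>0$ such
that, for all large $n$, every code with $\log|M|\leq nQ$ and $\log K\leq nE$
has $F_n\leq2^{-\alpha n}$. If Eq.~(\ref{eq:face1}) is violated, the condition
on $K$ can be dropped.
\end{theorem}

When $F_n$ is small, the individual letters need not be well reproduced. We
make them so, on average, by testing a small sample and conditioning on its
passing. The test is borrowed from parameter estimation in quantum cryptography
(see \cite{BF}), and the conditioning from classical change of measure proofs
of strong converses (see \cite{TW}).

We use three more standard facts. The first is Hoeffding's inequality
\cite{Hoeffding}: the mean of $k$ samples from $[0,1]$, i.i.d.\ or drawn
uniformly without replacement from a fixed list, deviates from its expectation
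by more than $\eta$ with probability at most $2e^{-2k\eta^2}$. The second is
that every extension of a state arises from a purification by a channel on the
purifying system. The third is that a state $\theta\leq\lambda Z$, where
$\lambda>0$, has $D(\theta\|Z):=\Tr\theta(\log\theta-\log Z)\leq\log\lambda$,
by operator monotonicity of the logarithm.

\begin{proofof}{Theorem~\ref{thm:strong}}
If there is no such $\alpha$, there are codes within the stated rates, for an
unbounded set of block lengths, with $F_n=2^{-o(n)}$. All limits are taken
along these codes.

\emph{1. The test.}
Fix an informationally complete measurement on $AR$, with $d$ outcomes and with
outcome distribution $P$ on $\rho^{AR}$. Set
\[
  \eta=\Bigl(\frac{1-\log F_n}{n}\Bigr)^{1/4},\qquad
  k=\lceil\eta n\rceil,\qquad m=n-k,\qquad \beta=2d\,e^{-2k\eta^2}.
\]
Then $\eta\to0$, $m/n\to1$ and $\beta\leq2d\,(F_n/2)^{2/\eta}=o(F_n^2)$.
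Measure every pair $\hat A_iR_i$ of $\xi$. Let $P_T$ be the empirical
distribution of the outcomes in $T\subseteq[n]=\{1,\ldots,n\}$, and let
$\|\cdot\|$ be the maximum norm. For any string of outcomes, a uniformly random
$T$ of size $k$ has $\|P_T-P_{[n]}\|>\eta$ with probability at most $\beta$. By
averaging, we can fix one $T$ of size $k$ for which this event has probability
at most $\beta$ over the outcomes.

Say that the test passes if $\|P_T-P\|\leq\eta$, and let $a$ be the probability
of passing. On $(\rho^{AR})^{\otimes n}$ the test would fail with probability
at most $\beta$, so monotonicity of the fidelity gives
$F_n\leq\sqrt a+\sqrt\beta$. Hence $a\geq F_n^2/4$ for large $n$, which gives
$\log(1/a)=o(n)$ and $\beta/a\to0$. Conditional on passing, we have
$\|P_{T^c}-P\|\leq2\eta+k/n$ except with probability at most $\beta/a$.
Therefore
\begin{equation}
  \label{eq:sample}
  \mathbb{E}[P_{T^c}\,|\,\text{pass}]\longrightarrow P.
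\end{equation}

\emph{2. The untested letters.}
Let $\phi^{AA'}$ purify $\rho^A$, and take channels $\cR:A'\to R$ and
$\cX:A'\to X$ with $\cR(\phi)=\rho^{AR}$ and $\cX(\phi)=\Omega$. Run the code
with $\rho^{AR}$ at the positions in $T$ and $\phi$ at the $m$ others. The test
involves only the positions in $T$, so it still passes with probability $a$.
Let $\tau^{\hat A^m{A'}^m}$ be the state of the other positions conditional on
passing, and let $\bar\tau^{AA'}$ be the average of its $m$ single-letter
marginals.

The left hand side of Eq.~(\ref{eq:sample}) is the outcome distribution of
$\cR(\bar\tau)$, so $\cR(\bar\tau)\to\rho^{AR}$. Moreover
$a\,\tau^{{A'}^m}\leq(\phi^{A'})^{\otimes m}$. Together with subadditivity and
concavity of the entropy, this gives
\[
  m\,D\bigl(\bar\tau^{A'}\big\|\phi^{A'}\bigr)
  \leq D\bigl(\tau^{{A'}^m}\big\|(\phi^{A'})^{\otimes m}\bigr)
  \leq\log(1/a)=o(n).
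\]
Every limit point of the states $\bar\tau$ thus has marginal $\phi^{A'}$, and
so equals $\Lambda(\phi)$ for some channel $\Lambda$ on $A$. Applying $\cR$
shows that $\Lambda$ fixes $\rho^{AR}$, and by Eq.~(\ref{eq:fix}) it fixes
$\Omega$. By compactness, $\bar\theta:=\cX(\bar\tau)\to\Omega$. Note that
$\bar\theta$ is the average single-letter marginal of
$\theta^{\hat A^mX^m}:=\cX^{\otimes m}(\tau)$.

\emph{3. The rates.}
We need Eqs.~(\ref{eq:up1}) and (\ref{eq:up2}) in a form that survives the
conditioning. The state $\sigma$ of Sec.~\ref{sec:converse}, with the
references in $T$ traced out, satisfies
\[
  \sigma^{MB_0X^m}\leq|M|\,\1^M\otimes\sigma^{B_0}\otimes(\Omega^X)^{\otimes m},
  \qquad
  \sigma^{MB_0X^m}\leq\1^{MB_0}\otimes(\1^{Q'}\otimes\Omega^{C'})^{\otimes m}.
\]
In the first inequality, the right hand side is the sum of the conjugates of
the left hand side by the $|M|^2$ Weyl operators on $M$, one of which is the
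identity. The second holds because ${C'}^m$ is classical and each conditional
state is at most $\1$. Now apply $\cD$ and trace out the outputs in $T$. The
left hand sides become the unconditioned state of $\hat A^mX^m$, which is at
least $a\theta$. So for each of the two pairs
\[
  (L,G)=\bigl(|M|^2,\ \Omega^X\bigr)
  \quad\text{and}\quad
  (L,G)=\bigl(|M|K,\ \1^{Q'}\otimes\Omega^{C'}\bigr)
\]
there is a state $\zeta^{\hat A^m}$ with
$a\theta\leq L\,\zeta\otimes G^{\otimes m}$. In particular $\bar\theta^X$ lives
on the support of $G$, where we take $\log G$. It follows that
\begin{align*}
  \log(L/a)\geq D\bigl(\theta\big\|\zeta\otimes G^{\otimes m}\bigr)
    &\geq-S(X^m|\hat A^m)_\theta-m\Tr\bar\theta^X\log G\\
    &\geq m\bigl[-S(X|A)_{\bar\theta}-\Tr\bar\theta^X\log G\bigr].
\end{align*}
The second inequality drops the term $D(\theta^{\hat A^m}\|\zeta)\geq0$, and
the third uses Eq.~(\ref{eq:ssa}) and the concavity of the conditional entropy.
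As $\bar\theta\to\Omega$, the bracket tends to $q+(c+q)$ for the first pair and
to $q+c$ for the second. Dividing by $n$, the first pair gives
Eq.~(\ref{eq:face1}) whatever $K$ is, and the second gives
Eq.~(\ref{eq:face2}) when $\log K\leq nE$. This contradicts the hypothesis.
\end{proofof}

\section{Discussion}
\label{sec:discussion}

The two faces of the rate region have a common origin. Bob must acquire $c+2q$
bits of mutual information per letter with the reference $X$, and
Eqs.~(\ref{eq:up1}) and (\ref{eq:up2}) limit this by the size of the message
and by the size of his whole system, respectively. The choice of $X$ is what
keeps the proof short. With a full purification of $\rho^A$, the implication
(\ref{eq:fix}) would in general fail, since a channel that preserves the source
may dephase $C$ and replace $N$.

It also matters that we pass from $\rho$ to $\Omega$ one letter at a time. Let
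$A$ be a uniform bit, and let $R$ be a copy of it flipped with probability
$0<r<1/2$. Then $C=A$, and in $\Omega$ the reference is a perfect copy of $A$.
Consider the code that transmits all $n$ bits and flips one of them, chosen
uniformly at random. It has the optimal unassisted rate, and its block fidelity
on $\Omega^{\otimes n}$ is zero. On the true source, however, the ratio of the
output distribution to the source distribution is $\frac1n\sum_iW_i$, where
$W_i=r/(1-r)$ if the two bits at position $i$ agree, and $W_i=(1-r)/r$
otherwise. Under the source distribution the $W_i$ are i.i.d., bounded and of
mean $1$, so $F_n=\mathbb{E}\bigl(\frac1n\sum_iW_i\bigr)^{1/2}\to1$. Thus a
good code for $\rho$ need not be a good code for $\Omega$, although the two
sources have the same rate region.

The price of compactness is that we obtain no explicit dependence of the rate
bounds on the error, and no explicit value of $\alpha$ in
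Theorem~\ref{thm:strong}. Either would require a quantitative version of
Eq.~(\ref{eq:fix}).

\begin{thebibliography}{99}

\bibitem{Schumacher}
B. Schumacher, ``Quantum coding,'' Phys. Rev. A \textbf{51}, 2738 (1995).

\bibitem{JS}
R. Jozsa and B. Schumacher, ``A new proof of the quantum noiseless coding
theorem,'' J. Mod. Opt. \textbf{41}, 2343 (1994).

\bibitem{BFJS}
H. Barnum, C. A. Fuchs, R. Jozsa and B. Schumacher, ``General fidelity limit
for quantum channels,'' Phys. Rev. A \textbf{54}, 4707 (1996).

\bibitem{KI2002}
M. Koashi and N. Imoto, ``Operations that do not disturb partially known
quantum states,'' Phys. Rev. A \textbf{66}, 022318 (2002);
arXiv:quant-ph/0101144.

\bibitem{KI2001}
M. Koashi and N. Imoto, ``Compressibility of quantum mixed-state signals,''
Phys. Rev. Lett. \textbf{87}, 017902 (2001); arXiv:quant-ph/0103128.

\bibitem{KIhybrid}
M. Koashi and N. Imoto, ``Teleportation cost and hybrid compression of quantum
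signals,'' arXiv:quant-ph/0104001 (2001).

\bibitem{KW}
Z. Baghali Khanian and A. Winter, ``General mixed-state quantum data
compression with and without entanglement assistance,'' IEEE Trans. Inf. Theory
\textbf{68}, 3130 (2022); arXiv:1912.08506.

\bibitem{Kuroiwa}
K. Kuroiwa, ``Exponential strong converse for blind quantum data compression,''
arXiv:2609.38328 (2026).

\bibitem{DHW}
N. Datta, M.-H. Hsieh and M. M. Wilde, ``Quantum rate distortion, reverse
Shannon theorems, and source-channel separation,'' IEEE Trans. Inf. Theory
\textbf{59}, 615 (2013); arXiv:1108.4940.

\bibitem{KWrd}
Z. Baghali Khanian and A. Winter, ``A rate-distortion perspective on quantum
state redistribution,'' arXiv:2112.11952 (2021).

\bibitem{KKL}
Z. Baghali Khanian, K. Kuroiwa and D. Leung, ``Rate-distortion theory for mixed
states,'' arXiv:2208.11698 (2022).

\bibitem{LR}
E. H. Lieb and M. B. Ruskai, ``Proof of the strong subadditivity of
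quantum-mechanical entropy,'' J. Math. Phys. \textbf{14}, 1938 (1973).

\bibitem{HJPW}
P. Hayden, R. Jozsa, D. Petz and A. Winter, ``Structure of states which satisfy
strong subadditivity of quantum entropy with equality,'' Commun. Math. Phys.
\textbf{246}, 359 (2004).

\bibitem{BW}
C. H. Bennett and S. J. Wiesner, ``Communication via one- and two-particle
operators on Einstein-Podolsky-Rosen states,'' Phys. Rev. Lett. \textbf{69},
2881 (1992).

\bibitem{BF}
N. J. Bouman and S. Fehr, ``Sampling in a quantum population, and
applications,'' in \emph{Advances in Cryptology -- CRYPTO 2010}, LNCS
\textbf{6223}, 724 (2010).

\bibitem{TW}
H. Tyagi and S. Watanabe, ``Strong converse using change of measure
arguments,'' IEEE Trans. Inf. Theory \textbf{66}, 689 (2020).

\bibitem{Hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

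\end{thebibliography}

\end{document}
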